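\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}
\usepackage[small]{caption}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}

\title{Normalized Retraining Shrinks a Disk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that is retrained on outcomes it has influenced partly learns its own predictions. Hardt (2026) proved that normalizing the model before each deployment makes this loop converge to the direction of the stable signal, the part of the outcome that the model does not affect. For signal strength $\alpha>0$ and any feedback strength $\beta\ge0$, the tangent of half the angle to the signal contracts by the factor $\beta/(\alpha+\beta)$ in each round. We give a simpler proof of this theorem, with the same hypotheses and the same rate. The half-angle tangent is the radius of a disk inscribed between the model and the signal, and retraining shrinks that disk by the factor $\beta/(\alpha+\beta)$. The proof uses no trigonometric identity, and it neither computes nor estimates the normalizing constant.
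\end{abstract}

\section{Introduction}

Suppose an outcome has two sources: a fixed signal $u$ with weight $\alpha$, and the deployed prediction $z_t$ with weight $\beta$. A learner who fits the outcome and deploys the fit at unit norm follows the recursion
\[
z_{t+1}=\frac{\alpha u+\beta z_t}{\|\alpha u+\beta z_t\|}\,.
\]
\citet[Theorem~11]{hardt2026} showed that the signal prevails however large $\beta/\alpha$ is. From every unit vector other than $-u$, the angle $\varphi_t$ between $z_t$ and $u$ satisfies
\[
\tan\frac{\varphi_t}{2}\le\Bigl(\frac{\beta}{\alpha+\beta}\Bigr)^t\tan\frac{\varphi_0}{2}\,.
\]
Why does the half angle appear, and why this rate? We show that both can be read off a picture, and that the picture is a complete proof.

\begin{itemize}
\item The half angle appears because $\tan(\varphi_t/2)$ is the radius of the disk that touches the two sides of the angle at $u$ and $z_t$.
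\item The rate appears because, up to a positive scalar, retraining shrinks the whole space toward $u$ by the factor $\beta/(\alpha+\beta)$. The disk shrinks with it, and a smaller disk fits in a smaller angle.
\end{itemize}

The proof is in Section~\ref{sec:disk}, followed by a one-line algebraic version. Section~\ref{sec:operators} treats operator-valued feedback for completeness and is not needed for the main theorem.

\subsection{Related work}

\citet{perdomo2020} introduced performative prediction and proved that retraining converges when the data respond weakly to the model. \citet{farina2026} obtain stability for mixtures of iterates without such a restriction. \citet{kehrenberg2026} survey the area.

The model and both theorems below are due to \citet{hardt2026}, whose proof of the half-angle bound is the only earlier one we know. That proof computes the sine and cosine of the new angle in coordinates and inserts them into a half-angle identity. It then expands the squared normalizing constant, compares it with $(\beta+\alpha\cos\varphi_t)^2$, and factors the resulting bound on the denominator. The disk replaces all of these steps. Tracking the tangent of an angle is standard for the power method \citep{golub2013}, which Hardt credits. The update itself is also known as normalized linear interpolation; \citet[Appendix~C]{ricci2026} give the exact formula for its angle.

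Our geometric ingredients are classical. The radius of the circle that touches a line at one given point and passes through another appears in the characterization of reach by \citet[Theorem~4.18]{federer1959} and in work on the thickness of curves \citep{gonzalez1999}. Controlling a map through nested disks with a common point of tangency is familiar from Julia's lemma \citep{julia1920}. We use no result from these works. Our contribution is the observation that such disks describe normalized retraining.

\section{Preliminaries}

Predictors are elements of the real Hilbert space $\cH=L^2(D_0)$, where $D_0$ is a reference distribution on features. The stable signal is a unit vector $u\in\cH$, written $f^*$ in Hardt's statement. We call the line $L=\R u$ the \emph{axis}.

\paragraph{Distribution map.}
Deploying $h$ produces data $(X,Y)\sim D(h)$ with conditional mean $m=\alpha u+\beta h$. The law of $X$ may depend on $h$ in any way, as long as it has the same null sets as $D_0$.

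\paragraph{Normalized retraining.}
The learner minimizes squared loss, whose minimum we take to be finite. The risk of $f$ under $D(h)$ is $\E(f(X)-m(X))^2+\E(m(X)-Y)^2$, so the unique minimizer in $\cH$ is $m$. Deploying each fit at unit norm therefore gives
\begin{equation}
\label{eq:update}
f_{t+1}=\alpha u+\beta z_t\,,\qquad z_{t+1}=\frac{f_{t+1}}{\|f_{t+1}\|}\,.
\end{equation}
We write $\varphi_t=\arccos\langle z_t,u\rangle\in[0,\pi]$.

\section{Retraining shrinks an inscribed disk}
\label{sec:disk}

Put $\lambda=\beta/(\alpha+\beta)$. Positive scalars do not change directions, so $z_{t+1}$ is the direction of
\begin{equation}
\label{eq:shrink}
x_t=\frac{f_{t+1}}{\alpha+\beta}=u+\lambda(z_t-u)\,.
\end{equation}
This is the image of $z_t$ when space is shrunk toward $u$ by the factor $\lambda$.

\begin{theorem}[Global convergence; \citealp{hardt2026}, Theorem~11]
\label{thm:main}
Let $\alpha>0$ and $\beta\ge0$, and let $z_0\ne-u$ be a unit vector. Then the iteration \eqref{eq:update} is well defined, and for all $t\ge0$,
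\[
\tan\frac{\varphi_t}{2}\le\Bigl(\frac{\beta}{\alpha+\beta}\Bigr)^t\tan\frac{\varphi_0}{2}\,.
\]
Consequently $z_t\to u$ and $f_t\to(\alpha+\beta)u$.
\end{theorem}

\begin{proof}
Suppose $\varphi_t<\pi$, as is the case for $t=0$. If $\varphi_t=0$ or $\lambda=0$, then $x_t=u$ and $\varphi_{t+1}=0$. Otherwise, work in the plane spanned by $u$ and $z_t$ (Figure~\ref{fig:disk}).

A closed disk tangent to the axis at $u$ is inscribed in an angle $\theta<\pi$ at the origin, one side of which passes through $u$. Its radius is $\tan(\theta/2)$, because its center lies on the bisector and $\|u\|=1$.

Take the disk of this kind inscribed in the angle between $u$ and $z_t$. Since $\|z_t\|=\|u\|$, it touches the second side at $z_t$. Shrink it toward $u$ by the factor $\lambda$. The smaller disk is still tangent to the axis at $u$, and it contains $x_t$ by \eqref{eq:shrink}. Hence $x_t\ne0$, and $\varphi_{t+1}$ is at most the angle $\theta<\pi$ of the smaller disk. Comparing radii,
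\[
\tan\frac{\varphi_{t+1}}{2}\le\tan\frac{\theta}{2}=\lambda\tan\frac{\varphi_t}{2}\,.
\]
The bound follows by induction. As $\lambda<1$, we get $z_t\to u$, and then $f_t\to(\alpha+\beta)u$ by \eqref{eq:update}.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=2.4]
\draw[blue!50!black,fill=blue!5] (1,1.1918) circle (1.1918);
\draw[red!60!black,fill=red!10] (1,0.5959) circle (0.5959);
\draw (-0.5,0)--(2.4,0) node[right] {$L$};
\draw[blue!50!black] (0,0)--(100:1.9) node[above left] {angle $\varphi_t$};
\draw[red!60!black] (0,0)--(61.58:1.9) node[above] {angle $\theta$};
\draw[dashed] (1,0)--(100:1);
\draw[thick] (0,0)--(0.4132,0.4924);
\fill (0,0) circle (0.02) node[below] {$0$};
\fill (1,0) circle (0.02) node[below] {$u$};
\fill (100:1) circle (0.02) node[left] {$z_t$};
\fill (0.4132,0.4924) circle (0.02) node[above right] {$x_t$};
\end{tikzpicture}
\caption{One round with $\lambda=1/2$. Shrinking toward $u$ carries the large disk to the small one and $z_t$ to $x_t$. The next deployed predictor points toward $x_t$, so it lies in the angle that encloses the small disk.}
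\label{fig:disk}
\end{figure}

\paragraph{The same step without a picture.}
The contraction can also be checked by algebra alone. Let $d(x)$ be the distance from $x$ to $L$, and assume $z_t\notin L$ and $\lambda>0$ as above. By \eqref{eq:shrink}, $d(x_t)=\lambda d(z_t)>0$. Using $\tan(\varphi/2)=(1-\cos\varphi)/\sin\varphi$ and $2\|x_t\|\le\|x_t\|^2+1$,
\begin{equation}
\label{eq:algebra}
\tan\frac{\varphi_{t+1}}{2}
=\frac{\|x_t\|-\langle x_t,u\rangle}{d(x_t)}
\le\frac{\|x_t-u\|^2}{2d(x_t)}
=\lambda\,\frac{\|z_t-u\|^2}{2d(z_t)}
=\lambda\tan\frac{\varphi_t}{2}\,.
\end{equation}
The two fractions with squared numerators are the radii of the two disks.

\paragraph{Comparison with regularization.}
Hardt's other way of controlling feedback deploys $f_t$ itself and adds a penalty $\delta f(X)^2$ to the loss, with $\delta\ge0$. Completing the square gives $f_{t+1}=(\alpha u+\beta f_t)/(1+\delta)$. For any real $\beta\ne1+\delta$, this reads
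\[
f_{t+1}-f_\delta=\frac{\beta}{1+\delta}\,(f_t-f_\delta)\,,\qquad f_\delta=\frac{\alpha u}{1+\delta-\beta}\,.
\]
From $f_0\ne f_\delta$, the iterates thus converge to $f_\delta$ exactly when $|\beta|<1+\delta$, and they do so geometrically \citep[Proposition~3]{hardt2026}. Our proof shows that normalization works for the same reason: the update shrinks space toward a point of the axis. The length to track is a distance under regularization and a radius under normalization.

\subsection{Feedback that varies across rounds and directions}
\label{sec:operators}

The proof of Theorem~\ref{thm:main} looks at one round at a time. For coefficients $\alpha_t>0$ and $\beta_t\ge0$, it gives the factor $\beta_t/(\alpha_t+\beta_t)$ in round $t$ without change.

Now let $f_{t+1}=\alpha_tu+B_tz_t$, where $\alpha_t>0$ and $B_t$ is a bounded linear operator on $\cH$, and normalize as before. Hardt's result for this case uses the full angle and restricts the starting point. The argument below is his, written with the rescaling \eqref{eq:shrink}; we claim no new idea in it.

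\begin{theorem}[Operator-valued feedback; \citealp{hardt2026}, Theorem~12]
\label{thm:operator}
Suppose $B_tu=B_t^*u=\beta_tu$ with $\beta_t\ge0$ for all $t$, and put $q_t=\|B_t|_{u^\perp}\|/(\alpha_t+\beta_t)$. Let $z_0$ be a unit vector with $\alpha_0+\beta_0\langle z_0,u\rangle>0$. Then for all $t\ge1$ we have $\langle z_t,u\rangle>0$ and
\[
\tan\varphi_{t+1}\le q_t\tan\varphi_t\,,\qquad
\tan\varphi_t\le q_1\cdots q_{t-1}\tan\varphi_1\,.
\]
So $z_t\to u$ if the product tends to zero, and geometrically if $\sup_tq_t<1$. When $\langle z_0,u\rangle>0$, the bounds start at $t=0$.
\end{theorem}

\begin{proof}
Let $x_t=f_{t+1}/(\alpha_t+\beta_t)$. The operator $B_t$ preserves $L$ and $u^\perp$, and $\langle z_t,u\rangle\le1$, so
\[
d(x_t)\le q_t\,d(z_t)\,,\qquad
\langle x_t,u\rangle=\frac{\alpha_t+\beta_t\langle z_t,u\rangle}{\alpha_t+\beta_t}\ge\langle z_t,u\rangle\,.
\]
By hypothesis $\langle x_0,u\rangle>0$, and the second inequality carries positivity to every later round. Whenever $\langle z_t,u\rangle>0$, dividing the first inequality by the second gives $\tan\varphi_{t+1}\le q_t\tan\varphi_t$. The rest follows by iteration.
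\end{proof}

\begin{remark}[A global bound for operators]
The radius also gives a bound that needs no condition on $B_t^*$ and allows every start other than $-u$. Suppose $B_t$ is invertible and $B_tu=\beta_tu$ with $\beta_t>0$, and put $A=B_t/(\alpha_t+\beta_t)$. Then $x_t-u=A(z_t-u)$ and $AL=L$, so $\|x_t-u\|\le\|A\|\,\|z_t-u\|$ and $d(x_t)\ge d(z_t)/\|A^{-1}\|$. The point $u$ is fixed. For $z_t\notin L$ we get $x_t\notin L$, and inserting the two estimates in \eqref{eq:algebra} gives
\[
\tan\frac{\varphi_{t+1}}{2}\le\frac{\|B_t\|^2\,\|B_t^{-1}\|}{\alpha_t+\beta_t}\,\tan\frac{\varphi_t}{2}\,.
\]
The factor equals $\beta_t/(\alpha_t+\beta_t)$ at $B_t=\beta_tI$ and stays below one for sufficiently close operators.
\end{remark}

\section{Conclusion}

The normalizing constant is the only nonlinear part of normalized retraining, and the convergence proof can ignore it. Angles at the origin do not depend on scale, and at a suitable scale the update is a similarity centered at the stable signal. An inscribed disk turns the angle into a length, which the similarity multiplies by $\beta/(\alpha+\beta)$.

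\end{document}
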